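# Near-Optimal Group Federated Learning via Balanced and Stable Grouping

Claude

*Autonomous unpublished manuscript*

## Abstract

Group federated learning counters non-IID data by averaging models inside groups of nodes between global aggregations. Convergence bounds such as that of Lee et al. (2020) depend on the group-to-global gradient divergence, but they do not say how accurate the best grouping can be. We determine this worst-case accuracy up to logarithmic factors, for $\beta$-smooth convex losses, the final global model, and learning rates up to $1/\beta$. With groups of $m$ nodes and $d$ parameters, grouping multiplies the error caused by infrequent global aggregation by $\min\{m,d\}/m^2$. A polynomial-time regrouping rule, **FedAvg-B**, attains this factor, and no sequence of groupings does better. In comparison, random grouping gives at best $1/m$, and on some losses no grouping reduces the divergence at all.

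## 1 Introduction

In *federated learning* (McMahan et al., 2017), nodes train on their own data and a server occasionally averages their models. *Group federated learning* (Lin et al., 2020; Liu et al., 2020) adds cheaper and more frequent averaging inside groups. Lee et al. (2020) proved a convergence bound for this scheme. They concluded that groups should have a small group-to-global divergence $\Delta$ and a small communication delay. Two challenges stand between that conclusion and a sharp guarantee.

- **Drift Challenge:** Their bound grows exponentially with the aggregation periods and does not decrease with the training time.
- **Grouping Challenge:** The bound needs $\Delta$ to be small at all models, whereas a grouping rule sees gradients at only a few. Even in one dimension, every grouping can have the largest possible $\Delta$.

Later work has largely settled the first challenge for one-level methods. For the second, the closest result is that of Wang et al. (2022), who show that random groups of $m$ nodes reduce the expected squared divergence at a given model by a factor of order $1/m$. To our knowledge, no earlier work determines the convergence rate under the best grouping.

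In this paper, we obtain that rate through *balanced and stable grouping*. The groups are drawn so that their recent mean gradients nearly agree, while exchanging one member barely changes the probability of a group. The second property controls the part of the losses that the server has not observed. Our contributions are as follows.

- **Problem Formulation** (Section 3): We express communication limits by zones that groups may not cross. Fixed groups are a special case.
- **Convergence Analysis** (Section 4): We prove an upper bound with the factor $\min\{m,d\ln n\}/m^2$, where $n$ is the number of nodes. A lower bound with the factor $\min\{m,d\}/m^2$ holds for all groupings.
- **Optimization Algorithm** (Section 5): FedAvg-B attains the upper bound without altering the local updates or the aggregations.
- **Comparison** (Section 6): We compare the resulting rates with earlier guarantees and with random grouping.

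## 2 Preliminaries and Related Work

We first recall the learning scheme and then review the work on each challenge.

### 2.1 Basics of Group Federated Learning

Node $i\in\{1,\dots,n\}$ has a loss $F_i:\mathbb R^d\to\mathbb R$ and holds a fraction $p_i>0$ of the data. The global loss is $F=\sum_ip_iF_i$. A set of nodes used as a superscript denotes the weighted mean over that set, as in $F^S=\sum_{i\in S}p_iF_i/\sum_{i\in S}p_i$. The superscript $k$ refers to the $k$-th group.

All nodes start at $w(0)$ and repeat the step $w_i\leftarrow w_i-\eta\nabla F_i(w_i)$. Every $\tau_1$ steps, the models in each group are replaced by their weighted mean. Every $\tau=\tau_1\tau_2$ steps, all models are replaced by the global weighted mean $w(t)$. The two periods are called *group intervals* and *global intervals*. Training lasts $T=R\tau$ steps. We assume $\tau\ge2$, since $\tau=1$ is gradient descent.

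### 2.2 Related Work on the Drift Challenge

For fixed groups and convex, $\rho$-Lipschitz, $\beta$-smooth losses, Theorem 1 of Lee et al. (2020) states that $\eta\le1/\beta$ gives

$$
F(w(T))-F(w^*)\le\frac1{2\tau\eta\omega}+\frac{\rho\delta_{\rm avg}}\beta\big((1+\eta\beta)^{\tau_1}-1\big)+\frac{\rho\Delta}\beta\big((1+\eta\beta)^{\tau}-1\big).\tag{1}
$$

Here $1/\omega=\max_{0\le l<R}\|w(l\tau)-w^*\|^2$, and $\delta_{\rm avg}$ and $\Delta$ are the mean local-to-group and group-to-global gradient divergences.

Wang et al. (2022) obtain a polynomial dependence on the periods for nonconvex losses when $\eta=O(1/(\beta\tau))$. Zhou et al. (2026) treat further aggregation topologies.

For one-level convex problems with uniformly bounded divergence, the best upper bounds we know are those of Woodworth et al. (2020) and Patel et al. (2026). Lower bounds are given by Glasgow et al. (2022) and Patel et al. (2026). The divergence can also be measured at the optimum alone (Koloskova et al., 2020), but then an error of order $1/R$ remains however many local steps are taken (Patel et al., 2024).

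Gradient corrections remove the dependence on the divergence by changing the updates (Karimireddy et al., 2020; Fang et al., 2024). Our lower bound does not apply to such methods.

### 2.3 Related Work on the Grouping Challenge

Lee et al. (2020) choose groups with a $k$-medoids heuristic, and Mhaisen et al. (2020) optimize the label distributions of the groups.

Our rule draws on discrepancy theory. Biasing a random choice linearly against the current imbalance comes from Alweiss et al. (2021). Combining balance with near-randomness is the aim of Harshaw et al. (2024). Lu et al. (2022) balance gradients from the preceding epoch to order training examples. The vectors that we balance are the averaged gradients used by Karimireddy et al. (2020).

Our analysis uses replace-one stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016). It also splits each convex loss into an affine part and a nonnegative part, as in Carmon et al. (2024). The main new step, Lemma 5, is a stability bound that holds for balanced, dependent samples and gains a factor of about $d/m$.

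**Table 1.** Main symbols.

| Symbol | Meaning |
|---|---|
| $n,\ m,\ d$ | number of nodes, group size in free zones, model dimension |
| $\tau_1,\ \tau,\ R$ | group period, global period, number of global intervals |
| $\delta,\ \zeta$ | local-to-zone divergences |
| $\Gamma$ | zone-to-global divergence |
| $H_N$ | harmonic number $\sum_{j\le N}1/j$ |
| $C,\ c$ | positive universal constants, which may change between lines |

## 3 Zone-Constrained Group Federated Learning

Lee et al. (2020) minimize the final loss together with the communication delay. We treat the delay as a constraint. The nodes are partitioned into *zones*, for example sets of small hop diameter, and each zone $P$ is of one of two kinds.

- A *rigid* zone is a single group. Its size and weights are arbitrary.
- A *free* zone has $K_Pm$ nodes of equal weight, where $K_P\ge2$. It may be split in any way into groups of $m$ nodes.

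A grouping of this form is *admissible*. It may be changed at a global aggregation, when all nodes hold the same model. The problem is to choose admissible groupings that minimize $F(w(T))$. If all zones are rigid, we recover the setting of Eq. (1).

## 4 Theoretical Analysis

Section 4.1 states the assumption, Section 4.2 gives the bounds, and Section 4.3 interprets them.

### 4.1 Assumption and Definitions

We assume that every $F_i$ is convex and $\beta$-smooth, and that $F$ has a minimizer $w^*$ with $\|w(0)-w^*\|\le D$. We write $F^*=F(w^*)$. We also assume that the following quantities are finite, which is automatic for Lipschitz losses.

**Definition 1 (Zone-Based Gradient Divergence).** For a node $i$ in a zone $P$, let

$$
\delta_i=\sup_w\|\nabla F_i(w)-\nabla F^P(w)\|,\qquad \Gamma_P=\sup_w\|\nabla F^P(w)-\nabla F(w)\|.
$$

Set $\delta^2=\sum_ip_i\delta_i^2$ and $\Gamma^2=\sum_P\sum_{i\in P}p_i\Gamma_P^2$. Let $\zeta$ be the largest $\delta_i$ in a free zone, with $\zeta=0$ if there is no free zone.

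**Definition 2 (Drift Factors).** With $\psi(s)=\min\{s,\beta s^2\}$, let

$$
\psi_1=\psi(\eta(\tau_1-1)),\qquad\psi_2=\psi(\eta\tau).
$$

### 4.2 Convergence under the Best Grouping

FedAvg-B may rehearse its first global interval $L\ge0$ times to collect gradients.

**Theorem 1.** For every $0<\eta\le1/\beta$, FedAvg-B satisfies

$$
\mathbb EF(w(T))-F^*\le C\left[\frac{D^2}{\eta T}+H_R\left(H_\tau\psi_1\delta^2+\psi_2\Gamma^2+\psi_2\zeta^2\,\frac{\min\{m,d\ln n\}}{m^2}\right)+\frac{0.7^L\psi_2\zeta^2}{R}\right].\tag{2}
$$

The last term can be dropped if $L\ge6\ln m$. It can also be dropped with $L=0$ if $R\ge m^2$.

*Proof.* See Appendix A. ∎

The next theorem shows that Eq. (2) is then optimal up to its logarithmic factors, even against groupings chosen with full knowledge of the losses. Let $\bar w=\frac1R\sum_{l=1}^Rw(l\tau)$.

**Theorem 2.** Suppose that all weights are equal and all zones are free and of equal size. Let $1/(\beta T)\le\eta\le1/\beta$ and $D,\zeta,\Gamma\ge0$, with $\Gamma=0$ if there is only one zone. For every $d\ge1$ there is an instance satisfying the assumption, with all $\delta_i\le\zeta$ and all $\Gamma_P\le\Gamma$, on which every sequence of admissible groupings gives

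$$
F(w)-F^*\ge c\left[\frac{D^2}{\eta T}+\psi_1\zeta^2+\psi_2\Gamma^2+\psi_2\zeta^2\,\frac{\min\{m,d\}}{m^2}\right]\tag{3}
$$

for both $w=w(T)$ and $w=\bar w$. There is also such an instance on which uniformly random groupings give $\mathbb EF(w)-F^*\ge c\psi_2\zeta^2/m$.

*Proof.* See Appendix B. ∎

For short intervals and the averaged model, neither regrouping nor logarithms are needed. Let $d'\le d$ be the largest affine dimension of $\{\nabla F_i(w^*):i\in P\}$ over free zones $P$.

**Theorem 3.** If $\eta\beta\tau\le1/640$, some fixed admissible grouping satisfies

$$
F(\bar w)-F^*\le\frac{D^2}{\eta T}+C\left[\psi_1\delta^2+\psi_2\Gamma^2+\psi_2\zeta^2\,\frac{\min\{m,d'\}}{m^2}\right].
$$

*Proof.* See Appendix C. ∎

### 4.3 Consequences for the Grouping Problem

**Remark 1 (Fixed Groups).** If all zones are rigid, then $\zeta=0$. For $\rho$-Lipschitz losses, $\delta^2\le2\rho\delta_{\rm avg}$ and $\Gamma^2\le2\rho\Delta$. Moreover, $\psi(\eta s)\le((1+\eta\beta)^s-1)/\beta$ for integers $s\ge0$. Thus Eq. (2) implies Eq. (1) up to constant and logarithmic factors. Its first term is also smaller by a factor of order $R$, and the exponentials are gone. This case is a two-level analogue of the known one-level rates. Our main contribution is the term in $\zeta$.

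**Remark 2 (Insufficiency of $\Delta$).** Take one free zone and $d=1$, and let $F_i'(w)=\beta w/2+u_i(w)$. Here $u$ is a path in $\{u\in[-\zeta,\zeta]^n:\sum_iu_i=0\}$ with $\beta/2$-Lipschitz coordinates. Choose it to visit, for every set $S$ of $m$ nodes, a point that equals $\zeta$ on $S$. The losses are convex and $\beta$-smooth, and every grouping has $\Delta=\zeta$. Bounds in terms of $\Delta$ therefore show no gain with $m$, whereas Theorem 1 gains a factor $(\ln n)/m^2$.

**Remark 3 (Role of the Dimension).** Up to logarithms, informed grouping beats random grouping in the worst case exactly when $d\ll m$. Large models can still benefit through Theorem 3. If all losses are mixtures of the same $J$ class losses, then $d'\le J-1$.

## 5 Optimization Algorithm: FedAvg-B

FedAvg-B (Federated Averaging with Bridge Grouping) builds the groups one node at a time. Like a Brownian bridge, each group is steered toward zero final imbalance, with a strength set by the covariance of the nodes still unassigned.

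### 5.1 Algorithm Description

**Algorithm 1: FedAvg-B**

1. Choose any admissible grouping.
2. For $l=1-L,\dots,R$:
   1. Run one global interval, from $w(0)$ if $l\le1$ and from $w((l-1)\tau)$ otherwise. If $l\ge1$, the result is $w(l\tau)$.
   2. Each node $i$ reports $g_i$, the mean of the $\tau$ gradients it has just computed.
   3. Regroup every free zone $P$ by $\mathrm{Bridge}(P,(g_i)_{i\in P})$.
3. Return $w(T)$.

**Function Bridge.** Write $K=K_P$ and split $P$ into fixed blocks $I_1,\dots,I_m$ of $K$ nodes. For $i\in I_j$, let $c_i=g_i-g^{I_j}$. Let $\sigma=\max_i\|c_i\|$ and $\Lambda=C_0\ln n$, where $C_0$ is a sufficiently large universal constant. Let $\lambda=\Lambda\sigma^2$, or $\lambda=1$ if $\sigma=0$. Define

$$
\Sigma_j=\frac1K\sum_{i\in I_j}c_ic_i^\top,\qquad A_j=\lambda I+\sum_{t>j}\Sigma_t,\qquad\kappa=\frac1{100}.
$$

Start with $K$ empty groups. For $j=1,\dots,m$:

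1. Let $y^k_{j-1}=A_{j-1}^{-1}\sum_ic_i$, where the sum runs over the current members of group $k$.
2. If $|\langle y^k_{j-1},c_i\rangle|>\kappa$ for some $k$ and some $i\in I_j$, then *abort*: assign each remaining block to the groups by a fixed bijection and return.
3. Otherwise, draw a bijection from $I_j$ to the groups such that

$$
\Pr(i\text{ joins group }k)=\frac{1-\langle y^k_{j-1},c_i\rangle}K.\tag{4}
$$

Since $\sum_{i\in I_j}c_i=0$ and $\sum_ky^k_{j-1}=0$, the matrix in Eq. (4) is doubly stochastic. A Birkhoff–von Neumann decomposition supplies the bijection with polynomially many arithmetic operations. Each node uploads one extra vector per global interval.

## 6 Evaluation

Our evaluation is analytical. Consider one free zone, $d\le m$, and $\tau_1=1$. Each group then acts as one client, so the one-level results apply directly. The minimum of $D^2/(\eta T)+\psi_2s^2$ over $\eta\le1/\beta$ has order

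$$
\mathrm{Rate}(s)=\frac{\beta D^2}T+\min\left\{\Big(\frac{\beta s^2D^4}{R^2}\Big)^{1/3},\ \frac{sD}{\sqrt R}\right\}.
$$

**Table 2.** Worst-case errors, up to logarithms. The lower bounds cover $1/(\beta T)\le\eta\le1/\beta$.

| Grouping | Analysis | Result |
|---|---|---|
| minimizing $\Delta$ | Lee et al. (2020) | upper bound does not decay in $R$ |
| minimizing $\Delta$ | Woodworth et al. (2020); Patel et al. (2026) | upper bound $\mathrm{Rate}(\zeta)$, by Remark 2 |
| uniformly random | Theorem 2 | lower bound $\mathrm{Rate}(\zeta/\sqrt m)$ |
| **FedAvg-B** | Theorem 1 | upper bound $\mathrm{Rate}(\zeta\sqrt d/m)$ |
| any | Theorem 2 | lower bound $\mathrm{Rate}(\zeta\sqrt d/m)$ |

When the divergence term dominates, FedAvg-B thus needs fewer global intervals than random grouping. The saving is a factor between $\sqrt{m/d}$ and $m/d$, up to logarithms.

## 7 Conclusion

We determined, up to logarithmic factors, the worst-case accuracy that the choice of groups can give to convex group federated learning. It is governed by the factor $\min\{m,d\}/m^2$, which the group-to-global divergence does not capture. The analysis assumes full gradients and equal data sizes within free zones. Its constants are large, and we have not tested FedAvg-B experimentally.

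## A Convergence of FedAvg-B

### A.1 Proof Sketch

We read a global interval as an inexact proximal step, in the spirit of Solodov and Svaiter (1999).

- **Step 1 (One Group):** Each group makes an accurate proximal step on its own loss (Lemma 4).
- **Step 2 (One Interval):** Balance and stability (Lemma 5) transfer this to the global loss. The error left over is a fraction of the preceding interval's residual (Lemma 1).
- **Step 3 (All Intervals):** A potential that combines the loss and the residual controls the final model.

Write $h=\eta\tau$ and

$$
\chi=\frac{\min\{m,d\ln n\}}{m^2},\qquad\mathcal E=H_\tau\psi_1\delta^2+\psi_2(\Gamma^2+\chi\zeta^2).
$$

The symbol $\operatorname{avg}$ denotes the weighted mean over groups $k$, and inside it $P$ is the zone of group $k$.

Consider a global interval that starts at $x$. Node $i$ evaluates its gradients at points $w_i(s)$, $0\le s<\tau$. The affine function

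$$
\ell_i(u)=\frac1\tau\sum_s\big[F_i(w_i(s))+\langle\nabla F_i(w_i(s)),u-w_i(s)\rangle\big]
$$

has slope $g_i$ and satisfies $\ell_i\le F_i$. Let $\ell$ and $g$ be the global means. Aggregation preserves means, so group $k$ ends at $x^k=x-hg^k$, and the new global model is $x^+=x-hg$. Let $V=\operatorname{avg}\|x^k-x^+\|^2$.

Set $\iota=0$ if $\beta h\le1/640$ and $\iota=1$ otherwise. The *excess* $e$ and the *residual* $q\ge0$ of the interval are

$$
e=F(x^+)-\ell(x^+)-\frac h2\|g\|^2+\frac{\iota V}{4h},\qquad q=F(x^+)-\ell(x^+)+\frac h2\|g\|^2+\frac{\iota V}{2h}.
$$

Any affine function $\tilde\ell$ with slope $(v-v')/\gamma$ satisfies

$$
\tilde\ell(v')+\frac{\|v-v'\|^2}{2\gamma}=\tilde\ell(u)+\frac{\|v-u\|^2-\|v'-u\|^2}{2\gamma}.\tag{5}
$$

Applying this to $\ell\le F$ gives, for every $u$,

$$
F(x^+)+\frac{\iota V}{4h}\le F(u)+\frac{\|x-u\|^2-\|x^+-u\|^2}{2h}+e.\tag{6}
$$

Steps 1 and 2 yield the following lemma.

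**Lemma 1.**

(i) With any admissible grouping, an interval that starts at $w(0)$ has $e\le D^2/h+C(\mathcal E+\psi_2\zeta^2)$.

(ii) Suppose that Bridge draws the grouping from the gradients of an earlier interval, which ended at $u$ with residual $\hat q$. Conditionally on the past, an interval that starts at $x$ has

$$
\mathbb Ee\le\frac1{10}\Big(\hat q+\frac{\|x-u\|^2}{2h}\Big)+C\mathcal E.
$$

### A.2 Auxiliary Lemmas

Let $\delta_{(k)}^2$ be the weighted mean of $\delta_i^2$ over group $k$.

**Lemma 2.**

(i) At every step, the weighted variance of the points $w_i(s)$ in group $k$ is at most $\eta^2(\tau_1-1)^2\delta_{(k)}^2$.

(ii) Nodes $i,i'$ of the same free zone have $\|g_i-g_{i'}\|\le6\zeta$.

(iii) For a set $S$ of $m$ nodes in a free zone, let $x_S$ be the end point of a global interval run by the group $S$ from $x$. Replacing one member by another node of the zone moves $x_S$ by at most $2h\zeta/m$.

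*Proof.* A gradient step with $\eta\le1/\beta$ on a convex $\beta$-smooth function is nonexpansive. Hence the distance between node $i$ and gradient descent on $F^P$ grows by at most $\eta\delta_i$ per step. Starting the latter at the last group aggregation proves (i).

It also follows that two nodes of a free zone with a common start are within $2\eta\tau_1\zeta$ after $\tau_1$ steps. Summing their displacements over the group intervals gives $\|g_i-g_{i'}\|\le2\zeta$ inside a group, so $\|g_i-g^k\|\le2\zeta$. Averaging does not increase the largest distance to a given point. Every $x^k$ is therefore within $h\zeta$ of gradient descent on $F^P$ from $x$, and $\|g^k-g^{k'}\|\le2\zeta$ inside the zone. This proves (ii).

The map performed by one group interval is a mean of $m$ nonexpansive maps. Replacing a member changes it by at most $2\eta\tau_1\zeta/m$ at every point. Composing it $\tau_2$ times proves (iii). ∎

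The next lemma is the suffix argument of Shamir and Zhang (2013).

**Lemma 3.** If $\sum_{l=j+1}^N(a_l-a_j)\le(N-j)\epsilon$ for $1\le j<N$, then $a_N\le\frac1N\sum_{l=1}^Na_l+(H_N-1)\epsilon$.

*Proof.* Let $M_j$ be the mean of $a_j,\dots,a_N$. The hypothesis says $a_j\ge M_{j+1}-\epsilon$, so $M_{j+1}\le M_j+\epsilon/(N-j+1)$. Sum over $j$. ∎

**Lemma 4.** For every group $k$ and every $u$,

$$
F^k(x^k)\le\ell^k(u)+\frac{\|x-u\|^2-\|x^k-u\|^2}{2h}+H_\tau\psi_1\delta_{(k)}^2.
$$

*Proof.* Suppose that points $x=v_0,\dots,v_N=x^k$ and affine functions $\ell_{(j)}\le F^k$ with mean $\ell^k$ satisfy, for all $u$,

$$
F^k(v_j)\le\ell_{(j)}(u)+\frac N{2h}\big(\|v_{j-1}-u\|^2-\|v_j-u\|^2\big)+\epsilon.\tag{7}
$$

Summing over the indices after $j$ with $u=v_j$ verifies the hypothesis of Lemma 3. That lemma and the mean of Eq. (7) give the asserted inequality with error $H_N\epsilon$. We establish Eq. (7) in two ways.

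First take $N=\tau$. Let $v_j$ be the group mean after $j$ steps, and $\ell_{(j)}$ the mean of the tangent planes used in step $j$. Smoothness and Lemma 2(i) give

$$
F^k(v_j)\le\ell_{(j)}(v_j)+\tfrac\beta2\|v_j-v_{j-1}\|^2+\tfrac\beta2\eta^2(\tau_1-1)^2\delta_{(k)}^2.
$$

By Eq. (5) and $\beta\le1/\eta$, Eq. (7) holds with $\epsilon=\frac\beta2\eta^2(\tau_1-1)^2\delta_{(k)}^2$.

Next, if $\tau_1\ge2$, take $N=\tau_2$ and let $v_j$ be the group mean after $j$ group intervals. In the $j$-th of these, let node $i$ reach $z_i$ before aggregation, and let $\ell_{ij}$ be the mean of its tangent planes. The first argument, applied to one node and hence with zero variance, gives

$$
F_i(z_i)\le\ell_{ij}(u)+\frac{\|v_{j-1}-u\|^2-\|z_i-u\|^2}{2\eta\tau_1}.
$$

Let $\nu^2$ be the variance of the $z_i$. By convexity and Cauchy–Schwarz, the mean of the left side is at least $F^k(v_j)-\delta_{(k)}\nu$. The mean of $\|z_i-u\|^2$ is $\|v_j-u\|^2+\nu^2$. Since $\delta_{(k)}\nu-\nu^2/(2\eta\tau_1)\le\eta\tau_1\delta_{(k)}^2/2$, Eq. (7) holds with $\epsilon=\eta(\tau_1-1)\delta_{(k)}^2$. The better of the two bounds proves the lemma. ∎

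**Lemma 5.** Fix the input of Bridge and an index $k$, and let $S$ be the $k$-th group returned.

(i) *Balance.* $\mathbb E\|g^S-g^P\|^2\le C\sigma^2\chi$.

(ii) *Stability.* Let $\varphi_i:\mathbb R^d\to[0,\infty)$, $i\in P$, have $G$-Lipschitz pairwise differences. Let $S\mapsto x_S\in\mathbb R^d$ be a fixed map that moves by at most $\gamma$ when one member of $S$ is replaced. Then

$$
\mathbb E\big[\varphi^P(x_S)-\varphi^S(x_S)\big]\le\tfrac1{10}\mathbb E\varphi^S(x_S)+CG\gamma m\chi.
$$

*Proof.* We use the inequality of Freedman (1975) in the following form. Write $\mathbb E_t$ for the expectation given the steps before $t$. If adapted variables satisfy $|Z_t|\le B$ and $\sum_t\mathbb E_tZ_t^2\le\nu$, then

$$
\Pr\Big(\max_j\sum_{t\le j}(Z_t-\mathbb E_tZ_t)\ge a\Big)\le\exp\Big(-\frac{a^2}{2\nu+4Ba}\Big).
$$

All increments below are set to zero once Bridge aborts. Note that $n\ge2m$, $\|c_i\|^2\le\lambda/\Lambda$, and $\chi\ge1/(2m^2)$.

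*A matrix bound.* The matrix $X=A_t^{-1/2}\Sigma_tA_t^{-1/2}$ satisfies $0\preceq X\preceq I$. Hence $X(I+X)^{-2}\preceq X\preceq2X(I+X)^{-1}$. Conjugating by $A_t^{-1/2}$ and summing gives

$$
\sum_tA_{t-1}^{-1}\Sigma_tA_{t-1}^{-1}\preceq\sum_tA_t^{-1}\Sigma_tA_t^{-1}\preceq2\sum_t(A_t^{-1}-A_{t-1}^{-1})\preceq\frac2\lambda I.\tag{8}
$$

*Aborts are rare.* Let $i_t\in I_t$ be the node given to the group, and let $y_t=A_t^{-1}\sum_{j\le t}c_{i_j}$. Eq. (4) gives $\mathbb E_tc_{i_t}=-\Sigma_ty_{t-1}$. Since $A_{t-1}=A_t+\Sigma_t$,

$$
y_t-y_{t-1}=A_t^{-1}(c_{i_t}-\mathbb E_tc_{i_t}),
$$

so $y_t$ is a martingale. For a fixed node $i$, the variables $Z_t=\langle A_t^{-1}c_{i_t},c_i\rangle$ have $B=1/\Lambda$ and, by Eq. (8), $\nu=3/\Lambda$. Take a union bound over groups, nodes and signs. Except with probability $2n^2e^{-c\Lambda}$, every group satisfies

$$
|\langle y_t,c_i\rangle|\le\kappa/2\quad\text{for all }t\text{ and }i.\tag{9}
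$$

In that event there is no abort.

*Exchanging a member.* A sequence $S=(i_1,\dots,i_m)\in I_1\times\dots\times I_m$ determines its vectors $y_t$. Define

$$
\mu(S)=\prod_t\frac{1-\langle y_{t-1},c_{i_t}\rangle}K
$$

if $|\langle y_{t-1},c_i\rangle|\le\kappa$ for all $t$ and $i\in I_t$, and $\mu(S)=0$ otherwise. Then $\sum_S\mu(S)\le1$. The probability that the group equals $S$ and there is no abort is at most $\mu(S)$.

For $i\in I_j$, let $S^{j\to i}$ be $S$ with $i_j$ replaced by $i$, and let $v=c_i-c_{i_j}$. The replacement adds $A_{t-1}^{-1}v$ to $y_{t-1}$ for every $t>j$. This changes each inner product in Eq. (9) by at most $2/\Lambda\le\kappa/2$. Put

$$
\xi_t=\frac{\langle A_{t-1}^{-1}v,c_{i_t}\rangle}{1-\langle y_{t-1},c_{i_t}\rangle},\qquad|\xi_t|\le\frac3\Lambda.
$$

Under Eq. (9), we therefore have

$$
\frac{\mu(S^{j\to i})}{\mu(S)}\ge\frac{1-\kappa/2}{1+\kappa/2}\prod_{t>j}(1-\xi_t)\ge\exp\Big(-2\kappa-\sum_{t>j}(\xi_t+\xi_t^2)\Big).
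$$

The denominator of $\xi_t$ cancels against Eq. (4), and the vectors in $I_t$ sum to zero. Hence $\mathbb E_t\xi_t=0$. Eq. (8) gives $\sum_{t>j}\mathbb E_t\xi_t^2\le9/\Lambda\le\kappa/2$. Freedman's inequality for $Z_t=\xi_t+\xi_t^2$, with $B=6/\Lambda$ and $\nu=36/\Lambda$, shows that $\sum_{t>j}Z_t\le\kappa$ except with probability $e^{-c\Lambda}$.

Let $\pi=\kappa n^{-3}$ and choose $C_0$ so that $3n^2e^{-c\Lambda}\le\pi$. With probability at least $1-\pi$, there is no abort and $\mu(S)\le e^{3\kappa}\mu(S^{j\to i})$ for all $j$ and $i\in I_j$. Thus, for every $j$ and every function $f$ with values in $[0,U]$,

$$
\mathbb E\frac1K\sum_{i\in I_j}f(S^{j\to i})\le\pi U+e^{3\kappa}\sum_{S'}\mu(S')f(S')\le e^{3\kappa}\mathbb Ef(S)+3\pi U.\tag{10}
$$

The first inequality holds because each $S'$ arises from $K$ pairs $(S,i)$. The second holds because $\mu$ exceeds the law of the group, restricted to runs without an abort, by a total mass of at most $\pi$.

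*Proof of (i).* Without an abort, $m(g^S-g^P)=\lambda y_m$. In any case the left side has norm at most $m\sigma$. Orthogonality of martingale increments and Eq. (8) give

$$
m^2\mathbb E\|g^S-g^P\|^2\le(1+\kappa)\lambda^2\sum_t\operatorname{tr}(A_t^{-1}\Sigma_tA_t^{-1})+\pi m^2\sigma^2\le3\min\{d\lambda,m\sigma^2\}+\sigma^2.
$$

*Proof of (ii).* By a limiting argument we may assume $G\gamma>0$. Subtracting $\min_{i'}\varphi_{i'}$ from every $\varphi_i$ preserves the left side of the claim and does not increase the right side. We may therefore assume that each $\varphi_i$ is nonnegative and $G$-Lipschitz.

Let $W=\mathbb E\varphi^P(x_S)$. All points $x_S$ are within $m\gamma$ of each other, so $\varphi_i(x_S)\le U:=n(W+Gm\gamma)$. We split the losses at the level $M=G\gamma/\kappa$.

For the part above $M$, let $f_j(S)=(\varphi_{i_j}(x_S)-M+G\gamma)_+$. For $i\in I_j$ we have $(\varphi_i(x_S)-M)_+\le f_j(S^{j\to i})$. Apply Eq. (10), average over $j$, and use $3\pi U\le\kappa W+G\gamma/m$. This gives

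$$
\mathbb E\frac1{Km}\sum_{i\in P}(\varphi_i(x_S)-M)_+\le e^{3\kappa}\,\mathbb E\frac1m\sum_{i\in S}(\varphi_i(x_S)-M+G\gamma)_++\kappa W+\frac{G\gamma}m.\tag{11}
$$

For the part below $M$, let $\theta_i=\min\{\varphi_i,M\}/M$ and $Y(z)=(1-\kappa)^2\theta^P(z)-\theta^S(z)\le1$. Fix $z$. Before an abort, every probability in Eq. (4) is at least $(1-\kappa)/K$, so

$$
\mathbb E_te^{-\kappa\theta_{i_t}(z)}\le1-(1-e^{-\kappa})\mathbb E_t\theta_{i_t}(z)\le\exp\big(-\kappa(1-\kappa)^2\theta^{I_t}(z)\big).
$$

It follows that $\mathbb E[\mathbf 1_{\text{no abort}}\,e^{\kappa mY(z)}]\le1$.

The points $x_S$ lie in a ball of radius $m\gamma$, which has a $(\gamma/m)$-net of at most $(3m^2)^d\le n^{2d}-1$ points. Let $Y^*$ be the maximum of $Y$ over the net, and set $Y^*=0$ after an abort. Then $\mathbb Ee^{\kappa mY^*}\le n^{2d}$. Since $Y$ is $(2\kappa/\gamma)$-Lipschitz, Jensen's inequality gives

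$$
\mathbb EY(x_S)\le\min\Big\{1,\ \frac{2d\ln n}{\kappa m}+\frac{2\kappa}m+\pi\Big\}\le Cm\chi.\tag{12}
$$

Multiply Eq. (12) by $M(1-\kappa)^{-2}\le Me^{3\kappa}$ and add Eq. (11). For $a\ge0$ we have $\min\{a,M\}+(a-M+G\gamma)_+\le(1+\kappa)a$. Therefore

$$
(1-\kappa)W\le e^{3\kappa}(1+\kappa)\,\mathbb E\varphi^S(x_S)+CG\gamma m\chi.
$$

The claim follows because $e^{3\kappa}(1+\kappa)/(1-\kappa)<1.1$. ∎

### A.3 Proof of Lemma 1

Hats mark quantities from the earlier interval, while the superscript $k$ always refers to the current groups. Let

$$
\varphi_i=F_i-\hat\ell_i\ge0,\qquad\varphi=F-\hat\ell,\qquad b^2=\operatorname{avg}\|\hat g^k-\hat g^P\|^2.
$$

Lemmas 2(ii) and 5(i) give $\mathbb Eb^2\le C\chi\zeta^2$. We will also use that, for every admissible grouping and at every point,

$$
\operatorname{avg}\|\nabla F^k-\nabla F\|^2\le\Gamma^2+\operatorname{avg}\|\nabla F^k-\nabla F^P\|^2\le\Gamma^2+\zeta^2.\tag{13}
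$$

**Short intervals ($\beta h\le1/640$).** Here $\psi_2=\beta h^2$. Let $N^2=\operatorname{avg}\|\nabla F^k(x)\|^2$ and $r_1=\eta(\tau_1-1)\delta$, so that $\beta r_1^2=\psi_1\delta^2$. Let $r$ be the largest root-mean-square distance of the group means from $x$ over the steps $0,\dots,\tau$.

By Lemma 2(i), the points $w_i(s)$ have root-mean-square distance at most $r+r_1$ from $x$. Smoothness gives $r\le hN+\beta h(r+r_1)$, so $r\le2hN+r_1$. Since $\|x^+-x\|\le r$, smoothness also gives

$$
e\le F(x^+)-\ell(x^+)\le\frac\beta2(2r+r_1)^2\le16\beta h^2N^2+9\psi_1\delta^2.\tag{14}
$$

If $x=w(0)$, then $N^2\le\beta^2D^2+\Gamma^2+\zeta^2$ by Eq. (13). This proves (i).

For (ii), a nonnegative $\beta$-smooth function satisfies $\|\nabla\varphi_i(u)\|^2\le2\beta\varphi_i(u)$. Substitute $\nabla F_i=\hat g_i+\nabla\varphi_i$ and use the variance decomposition:

$$
\begin{aligned}
N^2&\le\Gamma^2+\|\nabla F(x)\|^2+\operatorname{avg}\|\nabla F^k(x)-\nabla F^P(x)\|^2\\
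&\le\Gamma^2+2\|\hat g\|^2+2b^2+2\sum_ip_i\|\nabla\varphi_i(x)\|^2\\
&\le\Gamma^2+2\|\hat g\|^2+2b^2+4\beta^2\|x-u\|^2+8\beta\varphi(u).
\end{aligned}
$$

Insert this into Eq. (14) and use $64\beta h\le1/10$. We obtain

$$
e\le\frac1{10}\Big(\varphi(u)+\frac h2\|\hat g\|^2+\frac{\|x-u\|^2}{2h}\Big)+16\psi_2(\Gamma^2+2b^2)+9\psi_1\delta^2.\tag{15}
$$

This proves (ii), since $\hat q=\varphi(u)+\frac h2\|\hat g\|^2$. The derivation of Eq. (15) is valid for any admissible grouping, any affine functions $\hat\ell_i\le F_i$, and any $u$.

**Long intervals ($\beta h>1/640$).** Here $h\le640\psi_2$. Averaging Lemma 4 at the point $x^+$ gives

$$
e\le F(x^+)-\operatorname{avg}F^k(x^k)-\frac V{4h}+\mathcal E.\tag{16}
$$

Convexity, $\operatorname{avg}(x^k-x^+)=0$, and Eq. (13) bound $F(x^+)-\operatorname{avg}F^k(x^k)$ by $\sqrt{(\Gamma^2+\zeta^2)V}$. Hence $e\le h(\Gamma^2+\zeta^2)+\mathcal E$, which proves (i).

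For (ii), write

$$
F(x^+)-\operatorname{avg}F^k(x^k)=\big[F(x^+)-\operatorname{avg}F^P(x^k)\big]+\operatorname{avg}(\hat\ell^P-\hat\ell^k)(x^k)+\operatorname{avg}(\varphi^P-\varphi^k)(x^k).
$$

The bracket is at most $\Gamma\sqrt V$, by the same convexity argument. The second term is at most $b\sqrt V$, because $\operatorname{avg}(\hat\ell^P-\hat\ell^k)(x^+)=0$. Rigid zones contribute nothing to the third term. In free zones, Lemma 2 lets us apply Lemma 5(ii) with $G=8\zeta$ and $\gamma=2h\zeta/m$. Since $(\Gamma+b)\sqrt V-V/(4h)\le h(\Gamma+b)^2$, Eq. (16) gives

$$
\mathbb Ee\le\tfrac1{10}\mathbb E\operatorname{avg}\varphi^k(x^k)+C\mathcal E.\tag{17}
$$

Now apply Lemma 4 at $u$, use $\ell^k\le F^k$, and subtract $\hat\ell^k(x^k)$. Since $\langle\hat g^k,u-x^k\rangle-\|x^k-u\|^2/(2h)\le\frac h2\|\hat g^k\|^2$, we get

$$
\operatorname{avg}\varphi^k(x^k)\le\varphi(u)+\frac{\|x-u\|^2}{2h}+\frac h2\operatorname{avg}\|\hat g^k\|^2+\mathcal E.
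$$

Each zone is a union of groups of the earlier interval, so Jensen's inequality gives

$$
\operatorname{avg}\|\hat g^k\|^2=b^2+\operatorname{avg}\|\hat g^P\|^2\le b^2+\|\hat g\|^2+\hat V/h^2.
$$

Hence $\mathbb E\operatorname{avg}\varphi^k(x^k)\le\hat q+\|x-u\|^2/(2h)+C\mathcal E$. Eq. (17) completes the proof. ∎

### A.4 Proof of Theorem 1

By definition, $q=e+h\|g\|^2+\iota V/(4h)$. Eq. (6) with $u=x$ therefore gives

$$
q\le3e+2\big(F(x)-F(x^+)\big).\tag{18}
$$

If $x=w(0)$, Eq. (6) with $u=w^*$ gives

$$
F(x^+)-F^*+\frac{\|x^+-w^*\|^2}{2h}+\frac{\iota V}{4h}\le\frac{D^2}{2h}+e.\tag{19}
$$

Since $\|x^+-x\|^2\le2D^2+2\|x^+-w^*\|^2$, it follows that $h\|g\|^2+\iota V/h\le4e+4D^2/h$. For such an interval,

$$
q\le q+\frac{\|x^+-x\|^2}{2h}\le7e+\frac{6D^2}h.\tag{20}
$$

**Rehearsals.** Let $e_l$ and $q_l$ be the expected excess and residual of run $l$ in Algorithm 1. For $1-L<l\le1$, Lemma 1(ii) and Eq. (20) give $e_l\le0.7e_{l-1}+0.6D^2/h+C\mathcal E$. Starting from Lemma 1(i), we obtain

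$$
e_1\le C\big(D^2/h+\mathcal E+0.7^L\psi_2\zeta^2\big).\tag{21}
$$

**Later intervals.** Let $x_l=w(l\tau)$, $f_l=\mathbb EF(x_l)-F^*$, and $\Phi_l=f_l+q_l/4$. For $l\ge2$, Lemma 1(ii) gives $\frac52e_l\le q_{l-1}/4+\epsilon$, where $\epsilon=C\mathcal E$. Together with Eq. (18), this yields

$$
2\Phi_l\le f_l+f_{l-1}+\tfrac32e_l\le(f_l-e_l)+\Phi_{l-1}+\epsilon.
$$

Eq. (6) holds for every outcome, so $u$ in it may be random. Thus

$$
2\Phi_l-\Phi_{l-1}\le\mathbb E\Big[F(u)-F^*+\frac{\|x_{l-1}-u\|^2-\|x_l-u\|^2}{2h}\Big]+\epsilon.\tag{22}
$$

Define $\Phi_{R+1}=\Phi_R$. The left side of Eq. (22), summed over $j<l\le R$, equals $\sum_{l=j+1}^{R+1}\Phi_l-\Phi_j$. Taking $u=x_j$ and using $f_j\le\Phi_j$ gives

$$
\sum_{l=j+1}^{R+1}(\Phi_l-\Phi_j)\le(R-j)\epsilon\qquad(1\le j\le R).
$$

Taking $u=w^*$ and $j=1$, and using Eqs. (19) and (20), gives

$$
\sum_{l=1}^{R+1}\Phi_l\le2\Phi_1+\frac{\mathbb E\|x_1-w^*\|^2}{2h}+R\epsilon\le\frac{4D^2}h+\frac{11}2e_1+R\epsilon.
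$$

Lemma 3 now yields

$$
f_R\le\Phi_{R+1}\le\frac{4D^2/h+\frac{11}2e_1}{R+1}+H_{R+1}\epsilon.
$$

With Eq. (21) and $hR=\eta T$, this is Eq. (2). Finally, $0.7^L/R\le1/m^2$ if $L\ge6\ln m$ or $R\ge m^2$, and $1/m^2\le2\chi$ whenever there is a free zone. ∎

## B Proof of Theorem 2

We give one instance for each term of Eq. (3). The instance for the largest term proves the bound.

**Optimization term.** Let every $F_i(w)$ equal $\|w\|^2/(4\eta T)$, and let $\|w(0)\|=D$. The model at step $t\le T$ is $(1-\frac1{2T})^tw(0)$, and this coefficient is at least $1/2$. Both outputs have error at least $D^2/(16\eta T)$.

**A common construction.** As in Woodworth et al. (2020) and Glasgow et al. (2022), asymmetric curvature turns disagreement between nodes into bias. Let $N\in\{\tau_1,\tau\}$ with $N\ge2$, and put

$$
\mu=\frac12\min\Big\{\beta,\frac1{\eta N}\Big\},\qquad f(w)=\frac\mu2\|w\|^2+\frac\mu6\langle v_1,w\rangle\|w\|,
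$$

where $v_1,\dots,v_d$ is the standard basis. The function $\langle v_1,w\rangle\|w\|$ is continuously differentiable. At $w\ne0$, with $z=w/\|w\|$, its Hessian is $v_1z^\top+zv_1^\top+\langle v_1,z\rangle(I-zz^\top)$, which has norm at most $3$. So $f$ is convex and $\frac32\mu$-smooth, and

$$
f(w)\ge\frac\mu3\|w\|^2,\qquad\langle v_1,\nabla f(w)\rangle\ge\mu\langle v_1,w\rangle+\frac\mu6\|w\|.\tag{23}
$$

Let $F_i(w)=f(w)+\langle b_i,w\rangle$ with $\sum_ib_i=0$, and start at $w(0)=w^*=0$. A *unit* is a node if $N=\tau_1$ is chosen and a group if $N=\tau$ is chosen. Suppose that, under every admissible grouping, the mean of $\|b^S\|$ over the units $S$ is at least $B$. We claim that both outputs have error at least $c\psi(\eta N)B^2$.

Let $w_i(t)$ be the model of node $i$ at step $t$, and let $M(t)=\frac1n\sum_i\|w_i(t)\|$. For a multiple $t_0$ of $N$, let $\Sigma=\sum_{s=0}^{N-1}M(t_0+s)$. Inside this window no unit is averaged with another. Put $N'=\lfloor N/2\rfloor\ge N/3$. Following the mean of each unit for $N'$ steps, and using $\|\nabla f(w)\|\le\frac32\mu\|w\|$, gives

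$$
\eta N'B\le M(t_0+s)+M(t_0+s+N')+\tfrac32\eta\mu\Sigma\qquad(0\le s<N').
$$

Summing over $s$ gives $\eta N'^2B\le2\Sigma$, so $\Sigma\ge\eta N^2B/18$.

Let $X(t)=-\frac1n\sum_i\langle v_1,w_i(t)\rangle$. By Eq. (23),

$$
X(t+1)\ge(1-\eta\mu)X(t)+\frac{\eta\mu}6M(t).
$$

In particular $X\ge0$. With $\alpha=(1-\eta\mu)^N\ge1-\eta\mu N\ge1/2$, we obtain

$$
X(t_0+N)\ge\alpha X(t_0)+\frac{\eta\mu}{12}\Sigma\ge\alpha X(t_0)+(1-\alpha)\frac{\eta NB}{216}.
$$

For $t\ge T/2$ we have $\eta\mu t\ge1/4$. Hence $X(t)\ge(1-e^{-1/4})\eta NB/216$ at all such multiples of $N$. Both $w(T)$ and $\bar w$ therefore have norm at least $c\eta NB$. Eq. (23) and $\mu\eta^2N^2=\psi(\eta N)/2$ prove the claim.

**Local term.** If $\tau_1=1$, this term is zero. Otherwise take $N=\tau_1$. In every zone, give $b_i=\zeta v_1$ and $b_i=-\zeta v_1$ to equally many nodes, leaving at most one node with $b_i=0$. Then $B=2\zeta/3$ is valid.

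**Zone term.** Take $N=\tau$. Give the vectors $\pm\Gamma v_1$ to whole zones in the same way. Then $B=2\Gamma/3$ is valid.

**Grouping term.** Take $N=\tau$. Let each zone have $K$ groups, and set $r=\min\{m,d\}$ and $J=\lfloor K/2\rfloor$. In every zone and for each $j\le r$, give $a_i=v_j$ to $J$ nodes. Give $a_i=0$ to the remaining nodes, and let $b_i=\zeta(a_i-a^P)$. Then $\|b_i\|\le\zeta$, because $\|a^P\|\le1$ and

$$
\|v_j-a^P\|^2=1-\frac{2J}{Km}+\frac{rJ^2}{K^2m^2}\le1.
$$

For any group $S$, each of the first $r$ coordinates of $mb^S/\zeta$ is an integer minus $J/K\in[1/3,1/2]$. Each therefore has absolute value at least $1/3$, and $B=\zeta\sqrt r/(3m)$ is valid.

**Random groupings.** Take $N=\tau$ and the vectors of the local term. For a uniformly random group $S$, let $Y=m\langle v_1,b^S\rangle/\zeta$. The variance formula for sampling without replacement gives $\mathbb EY^2\ge\frac23m\cdot\frac{Km-m}{Km-1}\ge m/3$.

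The mean of a continuous convex function of a sample sum is no larger without replacement than with replacement (Hoeffding, 1963). Hence $\mathbb EY^4\le3m^2$, and Hölder's inequality gives

$$
\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt m}9.
$$

The inequalities for $\Sigma$ and $X$ are linear, so they hold in expectation with $B=\zeta/(9\sqrt m)$. Eq. (23) and Jensen's inequality finish the proof. ∎

## C Proof of Theorem 3

We use the rounding theorem of Gandhi et al. (2006). Values $z\in[0,1]$ on the edges of a bipartite graph can be rounded to random $Z\in\{0,1\}$ with $\mathbb EZ=z$, so that integer vertex degrees are preserved and distinct edges at a common vertex have nonpositive covariance.

In a free zone with $K$ groups, let $c_i=\nabla F_i(w^*)-\nabla F^P(w^*)$. Consider the polytope

$$
z_{ik}\ge0,\qquad\sum_kz_{ik}=1,\qquad\sum_iz_{ik}=m,\qquad\sum_iz_{ik}c_i=0.
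$$

It contains the point $z_{ik}=1/K$. Its equations have rank at most $Km+K(d'+1)$, so a vertex has at most that many positive entries. At a vertex, at most $K\min\{m,d'+1\}$ nodes are therefore split between groups.

Rounding such a vertex gives an admissible grouping. For each $k$, the covariance matrix of $(Z_{ik})_i$ has zero row sums and nonpositive off-diagonal entries. The absolute values of its entries thus sum to twice its trace, and

$$
\mathbb E\sum_k\Big\|\sum_iZ_{ik}c_i\Big\|^2\le2\zeta^2\sum_{i,k}\operatorname{Var}Z_{ik}\le2\zeta^2K\min\{m,d'+1\}.
$$

The left side is zero if $d'=0$. In every free zone, fix an outcome that is no worse than the mean.

Let $\hat\ell_i$ be the tangent plane of $F_i$ at $w^*$. In the notation of Appendix A.3, we then have $\hat g=0$, $\varphi=F-F^*$, and $b^2\le4\zeta^2\min\{m,d'\}/m^2$. Let $x_l=w(l\tau)$ and $f_l=F(x_l)-F^*$. Eq. (15) with $u=x$ and Eq. (6) with $u=w^*$ give

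$$
f_l\le\frac{f_{l-1}}{10}+\frac{\|x_{l-1}-w^*\|^2-\|x_l-w^*\|^2}{2h}+16\psi_2(\Gamma^2+2b^2)+9\psi_1\delta^2.
$$

Sum over $l=1,\dots,R$ and use $f_0\le\beta D^2/2\le D^2/(2h)$. Since $F(\bar w)-F^*\le\frac1R\sum_{l=1}^Rf_l$ by convexity, the theorem follows. ∎
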